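# The Risk of the Feature-wise Transfer Oracle, to within Three Observations per Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** In feature-wise transfer learning, each source shares only some of its regression coefficients with the target. Adaptive methods are measured against an oracle estimator that knows which ones. We ask how accurate this oracle is for an arbitrary transferable structure, including structures in which no sample can be fitted alone. For Gaussian designs, we show that its covariance lies between two matrices given by one explicit system of equations. They are obtained by adding three observations to each sample and by removing three. There is no multiplicative constant or remainder term, and no restriction on the dimension, the number of sources or the covariate shift. The result follows from a two-sided inequality for the expected resolvent of any sum of independent Wishart matrices. As applications, we give a condition under which counting the transferable observations yields the right rate. We also exhibit a structure with $K$ sources in which the risk falls like the $K$-th inverse power of the target sample size.

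## 1 Introduction

Transfer learning uses related source samples to estimate a target model for which data are scarce. In regression, a source is seldom useful or useless as a whole, since some of its coefficients may agree with the target's while others do not. He, Sun, Liu and Li (2024) model this by a set $S_k$ of non-transferable features for each of $K$ sources. Their method, *F-AdaTrans*, is designed to reproduce an oracle estimator: the least squares fit that knows the sets $S_k$ and the target support $S_0$.

How accurate is this oracle? He et al. bound its error by a multiple of $\kappa_F\sqrt{s\log s/N}$, where $s=|S_0|$ and $N$ is the total sample size. The factor $\kappa_F$ is a random ratio with the oracle's own error in the numerator. They evaluate it when the non-transferable columns are exactly orthogonal to the active ones, and when no active feature is transferable. They also require the target sample size $n_T$ to exceed $s$.

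The structures that motivate feature-wise transfer lie between these extremes. For them, a natural guess is that the precision of a coefficient is the number of observations from which it can be transferred. But each observation is shared among several unknown coefficients. A poorly estimated coefficient degrades the others drawn from the same source, and this effect can pass from one source to the next. Our contributions are as follows.

For every transferable structure, we determine the risk up to three observations per sample. Let $m_k$ be the number of observations left in sample $k$ after its non-transferable coefficients are fitted. Let $\Psi_k$ be the covariance of its active features given its non-transferable ones. Define *effective sample sizes* $\rho_k$ and a matrix $Q(m)$ by

$$
\rho_k\,\{1+\operatorname{tr}(\Psi_kQ)\}=m_k\quad(0\le k\le K),\qquad Q=\Big(\sum_{k=0}^K\rho_k\Psi_k\Big)^{-1}. \tag{1}
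$$

We prove that, with noise variance $\sigma^2$,

$$
\sigma^2Q(m+3)\ \preceq\ \operatorname{Cov}(\hat\beta_{\rm ora})\ \preceq\ \sigma^2Q\big((m-3)_+\big)
$$

whenever the right side exists, which is decided by a combinatorial condition. The oracle is minimax, so these bounds also describe the best performance of any estimator. The target sample may be smaller than $s$, or empty.

We then examine how the structure enters. The counting guess has the right order if a bounded number of samples, each large enough to be fitted alone, cover $S_0$. Without such a cover it can fail by a polynomial factor of any degree. For a chain of $K$ sources, the risk is asymptotic to $\sigma^2(s/(Kn_T))^K$ throughout the range $1\ll n_T\ll s$.

### 1.1 Related Works

Minimax rates for sparse regression with sample-wise similarity were obtained by Li, Cai and Li (2022). Recent multi-source analyses by Chakraborty and Maity (2026) and Jing et al. (2026) combine estimators computed within each sample, which need not exist here. Yang et al. (2020) find the limiting risk of pooled least squares for two samples under covariate shift, with dimension and sample sizes growing proportionally. The link between minimax risk and the expected inverse Gram matrix is known; see Mourtada (2022).

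System (1) is not new. It is the *deterministic equivalent* of random matrix theory (Hachem, Loubaton and Najim, 2007; Couillet, Debbah and Silverstein, 2011; Wagner et al., 2012). Those results are asymptotic, and they use regularization or a lower bound on the smallest eigenvalue. The local law of Alt, Erdős and Krüger (2017) reaches the origin under a primitivity condition on the variance profile. Without such a condition, Krüger and Renfrew (2021) show that chains in the zero pattern determine the singularity of the limiting spectral density. The exponent in our chain example is a counterpart of theirs.

Among non-asymptotic results, Bandeira, Boedihardjo and van Handel (2023) treat general Gaussian matrices with an additive error in the spectrum. Such an error does not control the inverse of a nearly singular matrix. Dereziński, Liang, Liao and Mahoney (2020), Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024) obtain multiplicative approximations for a single covariance matrix, with errors that depend on its spectrum. They allow non-Gaussian designs, and we do not. For Gaussian designs, we know of no earlier bound that holds for arbitrarily many, possibly singular, covariances with only a constant shift of each sample size.

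Our proof reweights the design by powers of a determinant. The first power is the volume-rescaled sampling of Dereziński, Warmuth and Hsu (2022), who use the fact that it adds two degrees of freedom to a single Wishart matrix. Dereziński, Liang and Mahoney (2020) use a related design as a solvable surrogate for the true one. We show that two such surrogates bound the true design in the positive semidefinite order, one from each side. To evaluate one of them, we combine the barrier method of Marcus, Spielman and Srivastava (2015) with a theorem of Darroch (1964).

### 1.2 Notation and Organization

We write $\preceq$ for the positive semidefinite order, and $\mathcal W(n,\Psi)$ for the law of $\sum_{i\le n}x_ix_i^\top$ with independent $x_i\sim N(0,\Psi)$. Both $\Psi$ and the sum may be singular. Operations and inequalities on vectors, such as $(m-3)_+$, are coordinatewise. For a set $U$ of samples, $x(U)=\sum_{k\in U}x_k$.

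Section 2 describes the model. Section 3 states the main bounds, and Section 4 applies them to particular structures. Section 5 concludes. All proofs are in the Appendix.

## 2 Preliminaries

We observe a target sample of size $n_0=n_T\ge0$ and $K$ source samples of sizes $n_k$:

$$
y^{(0)}=X^{(0)}\beta^{(0)}+\epsilon^{(0)},\qquad y^{(k)}=X^{(k)}(\beta^{(0)}+\delta^{(k)})+\epsilon^{(k)}.
$$

The number of features $p$ is arbitrary. As in He et al. (2024), the parameter space is

$$
\Theta_1=\{\operatorname{supp}(\beta^{(0)})=S_0,\ \operatorname{supp}(\delta^{(k)})=S_k\ \text{for } 1\le k\le K\}.
$$

Write $\beta=\beta^{(0)}_{S_0}\in\mathbb R^s$. The oracle minimizes the total residual sum of squares over parameters that vanish outside these supports. Its estimate of $\beta$ is $\hat\beta_{\rm ora}$. For a nonzero matrix $B\succeq0$, its risk is

$$
\mathcal R(B)=\mathbb E\,(\hat\beta_{\rm ora}-\beta)^\top B(\hat\beta_{\rm ora}-\beta).
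$$

**Assumption 2.1.** All design rows are independent, and those of $X^{(k)}$ have law $N(0,\Sigma^{(k)})$ with $\Sigma^{(k)}\succ0$.

**Assumption 2.2.** The errors are independent $N(0,\sigma^2)$ variables, independent of the designs.

Known unequal noise levels can be handled by rescaling each sample. Sub-Gaussian tails alone would not suffice: a design of random signs is singular with positive probability, so its minimax risk is infinite.

## 3 Risk of the Oracle Estimator

### 3.1 Effective Sample Sizes

For a source $k$, define

$$
T_k=S_0\setminus S_k,\qquad m_k=(n_k-|S_k|)_+,\qquad
\Psi_k=\Sigma^{(k)}_{S_0S_0}-\Sigma^{(k)}_{S_0S_k}\big(\Sigma^{(k)}_{S_kS_k}\big)^{-1}\Sigma^{(k)}_{S_kS_0}.
$$

For the target, put $T_0=S_0$, $m_0=n_T$ and $\Psi_0=\Sigma^{(0)}_{S_0S_0}$. Each $\Psi_k$ is positive definite on the coordinates $T_k$ and zero elsewhere. For $J\subseteq S_0$, let $\Gamma(J)=\{k:T_k\cap J\ne\emptyset\}$ be the set of samples from which some feature of $J$ is transferable.

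Let $P_k$ be the projection onto the column space of $X^{(k)}_{S_k}$ for $k\ge1$, and let $P_0=0$. The Gram matrix of the oracle is

$$
W=\sum_{k=0}^KW_k,\qquad W_k=(X^{(k)}_{S_0})^\top(I-P_k)X^{(k)}_{S_0}.
$$

The first proposition collects standard reductions.

**Proposition 3.1.** *Under Assumptions 2.1 and 2.2, the matrices $W_k\sim\mathcal W(m_k,\Psi_k)$ are independent. Suppose that $m(\Gamma(J))\ge|J|$ for all $J\subseteq S_0$. Then $\hat\beta_{\rm ora}$ is almost surely unique, its law given the designs is $N(\beta,\sigma^2W^{-1})$, and*

$$
\inf_{\hat\beta}\sup_{\Theta_1}\mathbb E(\hat\beta-\beta)^\top B(\hat\beta-\beta)=\mathcal R(B)=\sigma^2\,\mathbb E\operatorname{tr}(BW^{-1}).
$$

*If the condition fails, $W$ is almost surely singular and the minimax risk for $B=I$ is infinite.*

Call a real vector $m\ge0$ *feasible* if $m(\Gamma(J))>|J|$ for every nonempty $J\subseteq S_0$.

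**Proposition 3.2.** *System (1) has a solution $\rho\ge0$ with $\sum_k\rho_k\Psi_k\succ0$ if and only if $m$ is feasible. The solution $\rho(m)$ is unique and nondecreasing in $m$. The iteration $\rho_k\leftarrow m_k/\{1+\operatorname{tr}(\Psi_kQ)\}$, started at $\rho=m$, decreases to it.*

To interpret (1), regard $\sigma^2Q$ as the covariance of the estimation error. An observation from sample $k$ carries its own noise $\sigma^2$ and further noise $\sigma^2\operatorname{tr}(\Psi_kQ)$ from the uncertain coefficients. It is discounted accordingly, and the discounted observations in turn determine $Q$.

### 3.2 Two-sided Bounds

**Theorem 3.3.** *Under Assumptions 2.1 and 2.2, the following hold for every nonzero $B\succeq0$.*

1. *If $(m-3)_+$ is feasible, then $\hat\beta_{\rm ora}$ is almost surely unique and $\mathcal R(B)\le\sigma^2\operatorname{tr}\{BQ((m-3)_+)\}$.*
2. *If $\hat\beta_{\rm ora}$ is almost surely unique, then $m+3$ is feasible and $\mathcal R(B)\ge\sigma^2\operatorname{tr}\{BQ(m+3)\}$.*

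Samples with $m_k=0$ may be deleted before applying the theorem.

Consider first the two extremes. If no active feature is transferable, then $\Psi_k=0$ for $k\ge1$ and $Q=\Psi_0^{-1}/(n_T-s)$. If every $\Psi_k$ equals $\Psi_0$, then $Q=\Psi_0^{-1}/(\sum_km_k-s)$. For an intermediate case, take identity covariances and two sources with $m_1=m_2$, transferable on complementary halves of $S_0$. Then $Q=I/D$, where

$$
\frac{n_T}{D+s}+\frac{m_1}{D+s/2}=1.
$$

Theorem 3.3 follows from a general inequality. For $A\succ0$, let $Q_A(m)$ be defined by (1) with $Q=(A+\sum_k\rho_k\Psi_k)^{-1}$. It exists and is unique for every $m\ge0$ (Lemma A.1).

**Theorem 3.4.** *Let $A\succ0$ and $\Psi_0,\dots,\Psi_K\succeq0$ be arbitrary, and let $m_k\ge0$ be integers. Let $W_k\sim\mathcal W(m_k,\Psi_k)$ be independent and put $G=(A+\sum_kW_k)^{-1}$. For every nonzero $B\succeq0$,*

$$
\operatorname{tr}\{BQ_A(m+3)\}\le\Big(\mathbb E\frac1{\operatorname{tr}(BG)}\Big)^{-1}\le\mathbb E\operatorname{tr}(BG)\le\operatorname{tr}\{BQ_A((m-3)_+)\}. \tag{2}
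$$

*In particular, $Q_A(m+3)\preceq\mathbb EG\preceq Q_A((m-3)_+)$.*

A shift is necessary on both sides: neither 3 can be replaced by a number below 1 (Appendix C).

The lower bound in (2) applies to the harmonic mean. Hence $\operatorname{tr}(BG)$ is concentrated whenever the two ends of (2) are close. The next corollary gives a simple criterion.

**Corollary 3.5.** *Under Assumptions 2.1 and 2.2, suppose that all $m_k\ge4$ and that $m-3$ is feasible. Put $\eta=6/\min_k\rho_k(m-3)$. Then*

$$
(1+\eta)^{-1}Q(m)\preceq\sigma^{-2}\operatorname{Cov}(\hat\beta_{\rm ora})\preceq(1+\eta)Q(m).
$$

*Moreover, $\xi=\operatorname{tr}(BW^{-1})/\operatorname{tr}\{BQ(m)\}$ satisfies $\mathbb E[(\xi-1)^2/\xi]\le2\eta$. If $\eta\to0$ along a sequence of problems, then for any nonzero vectors $a$,*

$$
\frac{a^\top(\hat\beta_{\rm ora}-\beta)}{\sigma\sqrt{a^\top Q(m)a}}\ \Rightarrow\ N(0,1).
$$

For the target alone, $\eta=6/(n_T-s-3)$ and the true relative error is $1/(n_T-s-1)$, so the order of $\eta$ is sharp. The normal limit passes to any procedure that equals the oracle with probability tending to one. This is the guarantee that He et al. state for F-AdaTrans when the structure is fully detectable.

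## 4 Dependence on the Transferable Structure

In this section Assumptions 2.1 and 2.2 hold, and all eigenvalues of all $\Sigma^{(k)}$ lie in $[1/c,c]$.

### 4.1 Structures with a Self-sufficient Cover

Let $N_j=\sum_{k:\,j\in T_k}m_k$ be the number of observations available for feature $j$.

**Corollary 4.1.** *Suppose that each $m_k$ is either zero or at least 6. Suppose also that $S_0$ is covered by the sets $T_k$ of $q$ samples, each satisfying $m_k\ge2|T_k|+3$. Then for every $j\in S_0$,*

$$
\frac{\sigma^2}{cN_j}\le\mathbb E(\hat\beta_{{\rm ora},j}-\beta_j)^2\le2c(1+qc^2)\frac{\sigma^2}{N_j}.
$$

If $n_T\ge2s+3$, the target alone is such a cover, and the squared error has order $\sigma^2\sum_j1/N_j$. Thus the full-sample rate $\sigma^2s/N$ needs no orthogonality. It holds as soon as each active feature is available in a fixed fraction of the observations.

### 4.2 Structures without a Self-sufficient Cover

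In general, the risk is bounded by a polynomial in the inverse of the margin of feasibility.

**Corollary 4.2.** *Let $m^-=(m-3)_+$ and suppose that $\Delta=\min_{J\ne\emptyset}\{m^-(\Gamma(J))-|J|\}>0$. With $\theta=(K+1)c^2s/\Delta$,*

$$
\mathcal R(I)\le\sigma^2c^{-1}(\theta+\theta^2+\dots+\theta^{K+1}).
$$

The degree has to grow with $K$. Split $S_0$ into blocks $J_1,\dots,J_K$ of size $b$. Define the *chain structure* by identity covariances and

$$
T_1=J_1,\qquad T_k=J_{k-1}\cup J_k\quad(2\le k\le K),\qquad m_1=\dots=m_K=b.
$$

Each source has just enough observations to determine one new block once the previous block is known.

**Proposition 4.3.** *Fix $K$, and let $n_T\to\infty$ with $n_T/b\to0$. For the chain structure,*

$$
\mathcal R(I)=(1+o(1))\,\sigma^2\,(b/n_T)^K.
$$

*The same equivalence holds in probability for the risk given the designs.*

Counting observations would predict the risk $\sigma^2(K+1)/2$, with the target playing no role. In fact, doubling the target sample divides the minimax risk by $2^K$, although the target is a vanishing fraction of the data. The result allows $n_T$ to grow arbitrarily slowly. Bounds that shift each sample size by order $\sqrt b$ would give it only for $n_T\gg\sqrt b$.

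## 5 Conclusion

For Gaussian designs, the minimax risk of feature-wise transfer with known structure is described by $K+1$ effective sample sizes. The description is accurate to three observations per sample, uniformly over structures and covariances. We have not determined the best shift, which lies between 1 and 3. We have also not addressed the cost of learning the structure when no sample can be fitted alone.

# Appendix

## A Proof of Theorems, Propositions, and Corollaries

For $A\succeq0$ and a vector $x\ge0$, write

$$
M_A(x)=A+\sum_kx_k\Psi_k,\qquad t_k(x)=\operatorname{tr}\{\Psi_kM_A(x)^{-1}\}.
$$

Call $x$ a *subsolution* for $(A,m)$ if $M_A(x)\succ0$ and $x_k(1+t_k(x))\le m_k$ for all $k$. Define a *supersolution* by reversing the last inequalities. The lemmas below are proved in Appendix B.

**Lemma A.1.** *If $x$ is a subsolution for $(A,m)$ and $y$ is a supersolution for $(A',m)$ with $A'\succeq A$, then $x\le y$. If $A\succ0$, there is exactly one solution for each $m\ge0$.*

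### A.1 Proof of Proposition 3.1

For $k\ge1$, Gaussian regression gives $X^{(k)}_{S_0}=X^{(k)}_{S_k}C_k+R_k$. Here $C_k$ is deterministic, and $R_k$ has independent $N(0,\Psi_k)$ rows and is independent of $X^{(k)}_{S_k}$. The projection $I-P_k$ has rank $m_k$ almost surely. Hence $W_k=R_k^\top(I-P_k)R_k\sim\mathcal W(m_k,\Psi_k)$.

So $W$ has the law of the Gram matrix of an array with $m_k$ rows supported on $T_k$ for each $k$, whose free entries have a joint density. Some maximal minor of this array is a nonzero polynomial exactly when the columns can be matched to distinct rows. By Hall's theorem, this is the stated condition.

Minimizing over the contrasts gives

$$
\hat\beta_{\rm ora}-\beta=W^{-1}\sum_k(X^{(k)}_{S_0})^\top(I-P_k)\epsilon^{(k)},
$$

which yields the conditional law and the constant risk.

For the minimax bound, give all free parameters independent $N(0,\sigma^2/\varepsilon)$ priors. This prior is carried by $\Theta_1$. The posterior covariance of $\beta$ is $\sigma^2(\varepsilon I+W_\varepsilon)^{-1}$, where $W_\varepsilon$ is $W$ with each source projection replaced by

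$$
X^{(k)}_{S_k}\{(X^{(k)}_{S_k})^\top X^{(k)}_{S_k}+\varepsilon I\}^{-1}(X^{(k)}_{S_k})^\top.
$$

As $\varepsilon\downarrow0$, the matrix $\varepsilon I+W_\varepsilon$ decreases to $W$. Monotone convergence of the Bayes risks proves both minimax claims. ∎

### A.2 Proof of Proposition 3.2

For a set $U$ of samples, write $M_{U^c}=\sum_{k\notin U}\rho_k\Psi_k$. Summing the equations over $U$ gives

$$
m(U)\le\rho(U)+s-\operatorname{tr}\{M_{U^c}M_A(\rho)^{-1}\},\quad\text{with equality if }A=0. \tag{3}
$$

Suppose that (1) has a solution, and take $U=\Gamma(J)$ with $J\neq\emptyset$. The trace in (3) is at most $\operatorname{rank}M_{U^c}\le s-|J|$. Also $\rho(U)>0$, because $M_0(\rho)\succ0$. Hence $m(U)>|J|$.

Conversely, let $m$ be feasible and let $\rho^\varepsilon$ be the solution for $A=\varepsilon I$. By Lemma A.1, it decreases to some $\rho$ as $\varepsilon\downarrow0$. Put $U=\{k:\rho_k=0\}$ and $J=S_0\setminus\bigcup_{k\notin U}T_k$, so that $\Gamma(J)\subseteq U$.

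At $\rho^\varepsilon$, the matrix $M_{U^c}$ has exactly $s-|J|$ nonzero eigenvalues, and they stay bounded away from zero. The remaining part of $M_{\varepsilon I}(\rho^\varepsilon)$ tends to zero. The trace in (3) therefore tends to $s-|J|$, which gives $m(U)\le|J|$. Feasibility forces $J=\emptyset$. Thus $M_0(\rho)\succ0$, the limit $\rho$ solves (1), and

$$
Q_{\varepsilon I}(m)\to Q(m). \tag{4}
$$

Uniqueness and monotonicity follow from Lemma A.1. The iteration map is nondecreasing, bounded by $m$, and fixes $\rho(m)$. Its iterates from $m$ thus decrease, stay above $\rho(m)$, and converge to a solution. ∎

### A.3 Proof of Theorem 3.4

The middle inequality in (2) is Jensen's. Steps 1 and 2 prove the upper bound, and Steps 3 and 4 prove the lower bound. We need two lemmas.

**Lemma A.2.** *Let $V\sim\mathcal W(n,\Psi)$, and let $C\succ0$ be an independent random matrix with $\mathbb E\det(C+V)<\infty$. Let $\tilde V$ have density proportional to $v\mapsto\mathbb E\det(C+v)$ with respect to the law of $V$. Let $V'\sim\mathcal W(n+2,\Psi)$. Then $\mathbb E\varphi(V')\le\mathbb E\varphi(\tilde V)$ for every measurable $\varphi\ge0$ that is nonincreasing for $\preceq$.*

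**Lemma A.3.** *Let $f$ be a real polynomial with only negative roots and $f(0)>0$. For an integer $n\ge1$, write $L_nf=[(1+\partial_x)^nf](0)$. If $\gamma\ge0$ satisfies $\gamma\{1+f'(\gamma)/f(\gamma)\}\le n-1$, then for every root $-a$ of $f$,*

$$
\frac{L_n\{f/(x+a)\}}{L_nf}\le\frac1{a+\gamma}.
$$

**Step 1: reweighting by the determinant.** Deleting a sample with $m_k\le2$ increases $G$ and leaves $Q_A((m-3)_+)$ unchanged. For the upper bound we may therefore assume that $\nu_k=m_k-2\ge1$ for all $k$.

Let $V_k\sim\mathcal W(\nu_k,\Psi_k)$ be independent. Let $(\tilde V_0,\dots,\tilde V_K)$ have density proportional to $\det(A+\sum_kv_k)$ with respect to their joint law, and be independent of the $W_k$. Given $\tilde V_0,\dots,\tilde V_{k-1}$, the law of $\tilde V_k$ has the form in Lemma A.2, with

$$
C=A+\sum_{l<k}\tilde V_l+\sum_{l>k}V_l.
$$

In $\mathbb E\operatorname{tr}\{B(A+\sum_k\tilde V_k)^{-1}\}$, replace $\tilde V_K$ by $W_K$, then $\tilde V_{K-1}$ by $W_{K-1}$, and so on. By the lemma, no replacement increases the expectation. Hence

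$$
\mathbb E\operatorname{tr}(BG)\le\mathbb E\operatorname{tr}\Big\{B\Big(A+\sum_k\tilde V_k\Big)^{-1}\Big\}
=\partial_w\log\mathbb E\det\Big(A+wB+\sum_kV_k\Big)\Big|_{w=0}. \tag{5}
$$

**Step 2: a barrier argument.** Define

$$
F_0(z_0,\dots,z_K,w)=\det\Big(A+wB+\sum_kz_k\Psi_k\Big),\qquad
F_{k+1}=(1+\partial_{z_k})^{\nu_k}F_k\big|_{z_k=0}.
$$

For $x\sim N(0,\Psi)$ and any fixed matrix $C$, we have $\mathbb E\det(C+xx^\top)=(1+\partial_z)\det(C+z\Psi)|_{z=0}$. Iterating this identity shows that the right side of (5) is $\partial_w\log F_{K+1}(0)$.

By the Cauchy–Binet formula, $F_0$ has nonnegative coefficients and a positive constant term. The same then holds for every $F_k$.

Every $F_k$ is also *stable*, meaning that it has no zero with all variables in the open upper half-plane. For $F_0$, a null vector at such a point would be annihilated by $B$ and by all $\Psi_k$, as one sees from the imaginary part of the quadratic form. It would then be annihilated by $A$, which is impossible. For a stable $F$, factoring in any variable $y$ shows that

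$$
\operatorname{Im}(\partial_yF/F)\le0\quad\text{on the product of upper half-planes}, \tag{6}
$$

with equality only where $\partial_yF=0$. So $1+\partial_y$ preserves stability. By Hurwitz's theorem, so does fixing a variable at a real value, provided the result is not identically zero.

Let $\gamma$ be the solution for $(A,m-3)$. For a variable $y$ of $F_k$, let $\Phi_k^y$ be the value of $\partial_y\log F_k$ at $(\gamma_k,\dots,\gamma_K,0)$. We show by induction on $k$ that

$$
\Phi_{k+1}^y\le\Phi_k^y\qquad\text{for all }y\in\{z_{k+1},\dots,z_K,w\}. \tag{7}
$$

Let $f(x)$ and $g(x)$ be the values of $F_k$ and $\partial_yF_k$ at $(x,\gamma_{k+1},\dots,\gamma_K,0)$. The real polynomial $f$ is stable and positive on $[0,\infty)$, so its roots are negative.

By (6) and continuity, $g/f$ maps the upper half-plane into the closed lower half-plane. A real rational function with this property has the form

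$$
\frac{g(x)}{f(x)}=\alpha-\alpha'x+\sum_l\frac{\omega_l}{x+a_l},\qquad\alpha'\ge0,\quad\omega_l\ge0,
$$

where the $-a_l$ are roots of $f$. Since $g/f\ge0$ on $[0,\infty)$, we have $\alpha'=0$.

The earlier steps of the induction give $f'(\gamma_k)/f(\gamma_k)=\Phi_k^{z_k}\le\Phi_0^{z_k}=t_k(\gamma)$. Therefore

$$
\gamma_k\{1+f'(\gamma_k)/f(\gamma_k)\}\le m_k-3=\nu_k-1.
$$

Lemma A.3 now yields

$$
\Phi_{k+1}^y=\frac{L_{\nu_k}g}{L_{\nu_k}f}\le\alpha+\sum_l\frac{\omega_l}{a_l+\gamma_k}=\Phi_k^y.
$$

This proves (7). Taking $y=w$ and using (5),

$$
\mathbb E\operatorname{tr}(BG)\le\Phi_{K+1}^w\le\Phi_0^w=\operatorname{tr}\{BQ_A(m-3)\}.
$$

**Step 3: reweighting by the inverse square root of the determinant.** Return to arbitrary $m_k\ge0$. The harmonic mean $(\mathbb EY^{-1})^{-1}$ is superadditive over positive random variables, by the reverse Minkowski inequality. It therefore suffices to prove the lower bound for $B=aa^\top$ with $a\ne0$.

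Let $Z_k$ have $m_k+1$ independent $N(0,\Psi_k)$ rows, independently over $k$. Stack these blocks into $Z$, with law $\mathbb P$. Consider the probability measure

$$
\tilde{\mathbb P}(dZ,du)\ \propto\ \exp\Big(-\tfrac12\|u\|^2-\tfrac12u^\top ZA^{-1}Z^\top u\Big)\,\mathbb P(dZ)\,du,
$$

where $u=(u_k)$ with $u_k\in\mathbb R^{m_k+1}$. Integrating out $u$ shows that $Z$ has density proportional to $\det(A+Z^\top Z)^{-1/2}$ with respect to $\mathbb P$.

Given $u$, the weight depends on $Z$ only through the vectors $Z_k^\top u_k$. Under $\mathbb P$, these vectors are independent of the matrices

$$
Z_k^\top\big(I-u_ku_k^\top/\|u_k\|^2\big)Z_k,
$$

which are independent with laws $\mathcal W(m_k,\Psi_k)$. These matrices therefore keep their joint law under $\tilde{\mathbb P}$. Their sum is at most $Z^\top Z$, so

$$
\mathbb E\frac1{a^\top Ga}\le\tilde{\mathbb E}\frac1{a^\top(A+Z^\top Z)^{-1}a}. \tag{8}
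$$

**Step 4: reduction to one variable per sample.** Let $r_k\sim\chi^2_{m_k+1}$ be independent. For each fixed $v$, the variable $v^\top(A+Z^\top Z)v$ under $\mathbb P$ has the law of $v^\top M_A(r)v$. Apply the function $e^{-(\cdot)/2}$, take expectations, multiply by $e^{i\tau a^\top v}$ and integrate over $v$. This gives

$$
\mathbb E\frac{\exp\{-\tau^2a^\top(A+Z^\top Z)^{-1}a/2\}}{\det(A+Z^\top Z)^{1/2}}
=\mathbb E\frac{\exp\{-\tau^2a^\top M_A(r)^{-1}a/2\}}{\det M_A(r)^{1/2}}
$$

for all real $\tau$. By uniqueness of Laplace transforms, $a^\top(A+Z^\top Z)^{-1}a$ under $\tilde{\mathbb P}$ has the law of $a^\top M_A(r)^{-1}a$ under the density

$$
\pi(r)\ \propto\ \det M_A(r)^{-1/2}\prod_kr_k^{(m_k-1)/2}e^{-r_k/2}.
$$

Let $\bar r=\mathbb E_\pi r$. The function $r_k^2\pi(r)$ vanishes as $r_k\to0$ and as $r_k\to\infty$. Integrating its derivative in $r_k$ gives

$$
(m_k+3)\,\bar r_k=\mathbb E_\pi\big[r_k^2\{1+t_k(r)\}\big].
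$$

The map $(h,M)\mapsto h^\top M^{-1}h$ is jointly convex. Writing $\Psi_k$ as a sum of positive semidefinite rank-one matrices shows that $r_k^2t_k(r)$ is convex in $r$. Jensen's inequality gives $\bar r_k\{1+t_k(\bar r)\}\le m_k+3$. By Lemma A.1, $M_A(\bar r)^{-1}\succeq Q_A(m+3)$.

Finally, $1/(a^\top M^{-1}a)=\min\{v^\top Mv:a^\top v=1\}$ is concave in $M$. With (8), this gives

$$
\mathbb E\frac1{a^\top Ga}\le\mathbb E_\pi\frac1{a^\top M_A(r)^{-1}a}\le\frac1{a^\top M_A(\bar r)^{-1}a}\le\frac1{a^\top Q_A(m+3)a}.\qquad∎
$$

### A.4 Proof of Theorem 3.3 and Corollary 3.5

Feasibility of $(m-3)_+$ implies the condition of Proposition 3.1, which in turn implies feasibility of $m+3$. Apply Theorem 3.4 with $A=\varepsilon I$ and let $\varepsilon\downarrow0$. By (4) and monotone convergence, under the respective hypotheses of the two parts,

$$
\mathbb E\operatorname{tr}(BW^{-1})\le\operatorname{tr}\{BQ((m-3)_+)\},\qquad
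\mathbb E\frac1{\operatorname{tr}(BW^{-1})}\le\frac1{\operatorname{tr}\{BQ(m+3)\}}. \tag{9}
$$

Proposition 3.1 and Jensen's inequality now give Theorem 3.3.

For the corollary, let $x=\rho(m-3)$ and $y=(1+\eta)x$. Since $A=0$,

$$
y_k\{1+t_k(y)\}=m_k-3+\eta x_k\ge m_k+3.
$$

Lemma A.1 gives $x\le\rho(m)\le\rho(m+3)\le(1+\eta)x$. By (9), both $\mathbb E\xi$ and $\mathbb E\xi^{-1}$ are at most $1+\eta$. This proves the matrix inequalities, and also

$$
\mathbb E[(\xi-1)^2/\xi]=\mathbb E\xi+\mathbb E\xi^{-1}-2\le2\eta.
$$

For $B=aa^\top$, the standardized error is $N(0,\xi)$ given the designs, and $\xi\to1$ in probability. ∎

### A.5 Proof of Corollaries 4.1 and 4.2

The nonzero eigenvalues of each $\Psi_k$ lie in $[1/c,c]$. Hence, with $D_j=\sum_{k:\,j\in T_k}\rho_k$,

$$
M_0(\rho)\succeq c^{-1}\operatorname{diag}(D_j),\qquad Q_{jj}\le c/D_j. \tag{10}
$$

For Corollary 4.1, the lower bound follows from $\mathbb EW^{-1}\succeq(\mathbb EW)^{-1}$ and $\mathbb EW\preceq c\operatorname{diag}(N_j)$.

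For the upper bound, the covering samples show that $m^-=(m-3)_+$ satisfies $m^-(\Gamma(J))\ge2|J|$. So $\rho=\rho(m^-)$ exists. Since $\rho_kt_k(\rho)\le\operatorname{rank}\Psi_k=|T_k|$, each covering sample has $\rho_k\ge m_k-3-|T_k|\ge|T_k|$. It follows that $\sum_j1/D_j\le q$, and (10) gives $t_l(\rho)\le qc^2$ for every sample $l$. Therefore $\rho_l\ge m_l/\{2(1+qc^2)\}$, and (10) completes the proof.

For Corollary 4.2, again let $\rho=\rho(m^-)$. Put $x_1=\min_j\max_{k:\,j\in T_k}\rho_k>0$. Let $x_1<\dots<x_h$ be the distinct values of the $\rho_k$ that are at least $x_1$, and set $x_{h+1}=\infty$. Note that $h\le K+1$.

For $U=\{k:\rho_k\le x_i\}$, the set $J=S_0\setminus\bigcup_{k\notin U}T_k$ is nonempty. The matrix $M_{U^c}$ has $s-|J|$ nonzero eigenvalues, each at least $x_{i+1}/c$. Also $M_0(\rho)\preceq M_{U^c}+c\rho(U)I$. Thus (3) gives

$$
\Delta\le m^-(U)-|J|\le\rho(U)\Big(1+\frac{c^2s}{x_{i+1}}\Big)\le(K+1)x_i\Big(1+\frac{c^2s}{x_{i+1}}\Big).
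$$

That is, $c^2s/x_i\le\theta(1+c^2s/x_{i+1})$. Iterating gives $c^2s/x_1\le\theta+\dots+\theta^h$. By (10), $\operatorname{tr}Q\le cs/x_1$, and Theorem 3.3 applies. ∎

### A.6 Proof of Proposition 4.3

If a set $J$ meets $i$ blocks, then $\Gamma(J)$ contains the target and at least $i$ sources. So $m-3$ is feasible once $b\ge3$ and $n_T>3K+3$. Fix $e\in\{-3,3\}$ and let $\rho=\rho(m+e)$.

On block $J_k$, we have $Q=I/D_k$, where $D_k=\rho_0+\rho_k+\rho_{k+1}$ and $\rho_{K+1}=0$. For $1\le k\le K$, put $f_k=b\rho_{k+1}/D_k$ and $g_k=b\rho_0/D_k$. Put $f_0=0$. System (1) becomes

$$
\rho_k+f_{k-1}=f_k+g_k+e\quad(1\le k\le K),\qquad\rho_0+\sum_{k=1}^Kg_k=n_T+e.
$$

Summing these equations gives

$$
\sum_{k=0}^K\rho_k=n_T+(K+1)e,\qquad f_k=\sum_{l>k}(g_l+e-\rho_l). \tag{11}
$$

In particular, all $f_k$ and $g_k$ are at most $n_T+O(1)$. With $\varepsilon=n_T/b$, both $\rho_{k+1}/D_k$ and $\rho_0/D_k$ are therefore $O(\varepsilon)$. Hence

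$$
D_k\sim\rho_k,\qquad\rho_{k+1}=O(\varepsilon\rho_k),\qquad\rho_0=O(\varepsilon\rho_K).
$$

By the first identity in (11), $\rho_1\sim n_T$ and every other $\rho_k$ is $o(n_T)$. For $k<K$ we have $g_k/g_K=D_K/D_k\to0$, so the target equation gives $g_K\sim n_T$. The second identity in (11) then gives $f_k\sim n_T$ for $1\le k<K$, which means $\rho_{k+1}\sim\varepsilon\rho_k$.

Thus $D_k\sim n_T\varepsilon^{k-1}$, and $\operatorname{tr}Q(m+e)=\sum_kb/D_k\sim\varepsilon^{-K}$ for both values of $e$. By (9), the variable $\xi=\varepsilon^K\operatorname{tr}W^{-1}$ satisfies $\mathbb E\xi\le1+o(1)$ and $\mathbb E\xi^{-1}\le1+o(1)$. Both claims follow as in A.4. ∎

## B Proof of Lemmas

### B.1 Proof of Lemma A.1

If $y_k=0$, then $m_k=0$ and so $x_k=0$. Suppose that $\lambda=\max_{k:\,y_k>0}x_k/y_k$ exceeds 1, and let $k$ attain the maximum. Then $M_A(x)\preceq\lambda M_{A'}(y)$, so

$$
m_k\ge x_k+x_k\operatorname{tr}\{\Psi_kM_A(x)^{-1}\}\ge\lambda y_k+y_k\operatorname{tr}\{\Psi_kM_{A'}(y)^{-1}\}>m_k.
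$$

This contradiction proves $x\le y$, and hence uniqueness.

If $A\succ0$, the map $x\mapsto(m_k/\{1+t_k(x)\})_k$ is continuous and nondecreasing, and sends $\prod_k[0,m_k]$ into itself. Its iterates from $m$ decrease to a solution. ∎

### B.2 Proof of Lemma A.2

The law of $\tilde V$ is a mixture of the laws obtained with fixed $C$, so we may take $C$ deterministic. After a congruence, which preserves $\preceq$, we may take $C=I$ and $\Psi=\operatorname{diag}(\psi_j)$. Write $V=\Psi^{1/2}Y\Psi^{1/2}$ with $Y\sim\mathcal W(n,I)$. Then

$$
\det(I+V)=\sum_{|J|\le n}\Big(\prod_{j\in J}\psi_j\Big)\det Y_{JJ}.
$$

The reweighted law of $Y$ is thus a mixture of laws reweighted by a single principal minor. It suffices to treat one minor, of size $q=|J|\le n$.

Projecting the remaining Gaussian columns onto the span of the columns in $J$ gives

$$
Y=\begin{pmatrix}Y_{JJ}&Y_{JJ}^{1/2}\Xi\\ \Xi^\top Y_{JJ}^{1/2}&\Xi^\top\Xi+R\end{pmatrix}.
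$$

Here $Y_{JJ}\sim\mathcal W(n,I_q)$, the matrix $\Xi$ has independent standard normal entries, $R\sim\mathcal W(n-q,I)$, and the three are independent.

The density of $Y_{JJ}$ is proportional to $\det(y)^{(n-q-1)/2}e^{-\operatorname{tr}y/2}$. Reweighting by $\det Y_{JJ}$ changes its law to $\mathcal W(n+2,I_q)$ and leaves $\Xi$ and $R$ unchanged. Now add an independent $\mathcal W(2,I)$ matrix to $R$. This increases the whole matrix in the order $\preceq$. By the same decomposition with $n+2$ in place of $n$, the result has law $\mathcal W(n+2,I)$. We have therefore coupled $\tilde V\preceq V'$. ∎

### B.3 Proof of Lemma A.3

Put $h=f/(x+a)$ and write $e^xh(x)=\sum_ic_ix^i$, where all $c_i>0$. Then

$$
L_nh=n!\,c_n,\qquad L_nf=n!\,(ac_n+c_{n-1}).
$$

We must show that $c_{n-1}\ge\gamma c_n$, and we may assume $\gamma>0$.

Since $h$ has only negative roots, $p_i=c_i\gamma^i/\{e^\gamma h(\gamma)\}$ is the law of a Poisson$(\gamma)$ variable plus independent Bernoulli variables. Its mean is

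$$
\gamma+\gamma h'(\gamma)/h(\gamma)\le\gamma+\gamma f'(\gamma)/f(\gamma)\le n-1.
$$

Darroch (1964) proved that a finite sum of independent Bernoulli variables is unimodal, and that each mode differs from the mean by less than one. If the mean is at most $n-1$, the mass at $n$ is therefore at most the mass at $n-1$. Approximating the Poisson variable by binomial variables with the same mean gives $p_n\le p_{n-1}$, as required. ∎

## C Necessity of the Shifts

Take a single sample with $\Psi=I$, and let $0\le e<1$. We show that Theorem 3.4 fails on each side with $e$ in place of 3.

For the upper bound, take dimension $d$, $m=d+1$ and $A=\varepsilon I$. As $\varepsilon\downarrow0$, $\mathbb E\operatorname{tr}G\to\infty$, whereas $Q_A(m-e)\to I/(1-e)$.

For the lower bound, take dimension $m+3$ and $A=\operatorname{diag}(a,\varepsilon I_{m+2})$. Let $x$ be the first column of the design, and let $Z$ hold the others. Then

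$$
1/G_{11}=a+x^\top(I+ZZ^\top/\varepsilon)^{-1}x,\qquad Q_A(m+e)_{11}=1/(a+\rho).
$$

Suppose that $\mathbb EG_{11}\ge Q_A(m+e)_{11}$ for all $a$. Comparing the terms of order $a^{-2}$ as $a\to\infty$ gives

$$
\mathbb E\operatorname{tr}(I+ZZ^\top/\varepsilon)^{-1}\le\rho,\qquad\text{where }\ \rho+\frac{(m+2)\rho}{\varepsilon+\rho}=m+e.
$$

Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. Since $\mathbb E\operatorname{tr}(ZZ^\top)^{-1}=m$, we obtain $m\le(m+e)/(2-e)$. This is false for large $m$.

## References

- Alt, J., Erdős, L. and Krüger, T. (2017). Local law for random Gram matrices. *Electron. J. Probab.* 22.
- Bandeira, A., Boedihardjo, M. and van Handel, R. (2023). Matrix concentration inequalities and free probability. *Invent. Math.* 234.
- Chakraborty, A. and Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.
- Cheng, C. and Montanari, A. (2024). Dimension free ridge regression. *Ann. Statist.* 52.
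- Couillet, R., Debbah, M. and Silverstein, J. (2011). A deterministic equivalent for the analysis of correlated MIMO multiple access channels. *IEEE Trans. Inf. Theory* 57.
- Darroch, J. N. (1964). On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* 35.
- Dereziński, M., Liang, F., Liao, Z. and Mahoney, M. (2020). Precise expressions for random projections: low-rank approximation and randomized Newton. *NeurIPS*.
- Dereziński, M., Liang, F. and Mahoney, M. (2020). Exact expressions for double descent and implicit regularization via surrogate random design. *NeurIPS*.
- Dereziński, M., Warmuth, M. and Hsu, D. (2022). Unbiased estimators for random design regression. *J. Mach. Learn. Res.* 23.
- Hachem, W., Loubaton, P. and Najim, J. (2007). Deterministic equivalents for certain functionals of large random matrices. *Ann. Appl. Probab.* 17.
- He, Z., Sun, Y., Liu, J. and Li, R. (2024). AdaTrans: feature-wise and sample-wise adaptive transfer learning for high-dimensional regression. arXiv:2403.13565.
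- Jing, W., Chen, X., Duan, Y., Wang, K. and Zhang, Y. (2026). Tuning-free covariance-aware sequential shrinkage for multi-source estimation. arXiv:2606.30615.
- Krüger, T. and Renfrew, D. (2021). Singularity degree of structured random matrices. arXiv preprint.
- Li, S., Cai, T. T. and Li, H. (2022). Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. *J. R. Stat. Soc. B* 84.
- Marcus, A., Spielman, D. and Srivastava, N. (2015). Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.* 182.
- Misiakiewicz, T. and Saeed, B. (2024). A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv preprint.
- Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.* 50.
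- Wagner, S., Couillet, R., Debbah, M. and Slock, D. (2012). Large system analysis of linear precoding in correlated MISO broadcast channels under limited feedback. *IEEE Trans. Inf. Theory* 58.
- Yang, F., Zhang, H. R., Wu, S., Ré, C. and Su, W. J. (2020). Precise high-dimensional asymptotics for quantifying heterogeneous transfers. arXiv:2010.11750.
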